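# ORDER-OPTIMAL MESHES FOR GAUGE EQUIVARIANT 1-RING CONVOLUTIONS ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gauge equivariant convolution on the sphere commutes with 3D rotations. Its simplest discretization, a sum over the 1-ring with a kernel that depends only on the direction of each neighbor, does not. We determine, up to constant factors, how much of this loss can be avoided by choosing the mesh well. We consider shape-regular polygonal meshes with at most $V$ vertices, faces of diameter $O(V^{-1/2})$ and edges no shorter than $V^{-1/2}/\kappa$, and measure the root mean square equivariance error of one layer on bounded Lipschitz signals. For features of frequency up to 2, the least error has order $V^{-1/4}\kappa^{-5/2}+\sqrt{\log V/V}$. For frequency up to 1, triangulations obey the same law, but a mesh with three neighbors per vertex reaches the optimal order $\sqrt{\log V/V}$ with $\kappa=1$. Once frequency 3 is included, the error is bounded away from zero on all these meshes. The main tool is a weighted inequality relating the angles and edge lengths of a spherical mesh.

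## 1 INTRODUCTION

Networks for weather fields, sky maps and panoramic images store their features on a finite set of points of the sphere. The sensor may fix this set for the input, but in the hidden layers it is a design choice. Since such networks are built to respect rotations, it is useful to know which choice respects them best.

The Gauge Equivariant Spherical CNN of Kicanaoglu et al. (2019) isolates this question. It accepts any grid and uses the exact logarithmic map and parallel transport of the sphere, so its linear layers lose $\mathrm{SO}(3)$ equivariance only through sampling. The loss is visible in practice. Their 1-ring model without interpolation, trained on unrotated Spherical MNIST, scores 99.30% on unrotated and 91.60% on rotated test data. They attribute this to the irregularity of spherical grids and reduce it by interpolation. We ask what happens if one keeps the layer and changes the grid: *how equivariant is the plain 1-ring convolution on the best mesh?*

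The answer depends on three things: *(i)* the highest feature frequency, *(ii)* whether the faces must be triangles, and *(iii)* how short the shortest edge may be. Theorem 1 gives matching upper and lower bounds in terms of all three, for direction-only kernels on shape-regular meshes of resolution $O(V^{-1/2})$.

Two consequences may be unexpected. Firstly, uniformity is harmful. At frequency cutoff 1 or 2, the best triangulation with comparable edge lengths has error of order $V^{-1/4}$. Allowing some edges to be shorter by a factor $V^{1/10}$ lowers this to $\sqrt{\log V/V}$. Secondly, at cutoff 1 the same gain is available without short edges, by using three neighbors in place of six. On the icosphere, the error does not tend to zero at any cutoff of 1 or more.

## 2 RELATED WORK

**Discrete Spherical Convolutions.** Gauge CNNs were introduced by Cohen et al. (2019). We study Eq. 3 of Kicanaoglu et al. (2019) with a radial function that is constant on the 1-ring. The mesh convolution of de Haan et al. (2021) has the same form. Other work controls equivariance through edge weights (Defferrard et al., 2020) or quadrature weights (Ocampo et al., 2023; Williamson et al., 2026) on standard grids. We know of no earlier bound that optimizes over the mesh.

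**Nearly Equilateral Triangulations.** The closest geometric result we know is that of Colin de Verdière & Marin (1990), who found the optimal asymptotic range of angles for fine triangulations of surfaces, which is $54^\circ$ to $72^\circ$ on the sphere. We determine the order of the least *total* squared deviation from $60^\circ$, as a function of the shortest edge. Conformal images of subdivided polyhedra, from which our constructions start, are familiar in atmospheric modelling (Rančić et al., 1996). Surfaces glued from exactly equilateral triangles carry a meromorphic sextic differential (see Thurston, 1998; Izmestiev et al., 2013). Our main inequality is a quantitative form of this idea for triangles that are only approximately equilateral.

**Defects in Ordered Media.** The logarithmic cost of a vortex is classical. Our proof of the logarithmic term adapts the annulus arguments of Sandier (1998) and Jerrard (1999); Canevari & Segatti (2018) treat discrete vector fields on surfaces. Line defects in crystals are studied by Bowick et al. (2000), Lauteri & Luckhaus (2016) and Fortuna et al. (2023). Their elastic energies prescribe a lattice spacing. A ring kernel does not see lengths, so rigidity estimates for those energies do not apply here.

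## 3 RING CONVOLUTIONS ON A MESH

In this section we define the meshes, the layer and its error.

### 3.1 MESHES

A *mesh* is a subdivision of the unit sphere into simple geodesic polygons, in which every vertex has degree at least three. Fix a large constant $\gamma$ and put $h=V^{-1/2}$. For $\kappa\ge1$, let $\mathcal M(V,\kappa)$ be the class of meshes with at most $V$ vertices such that:

- every vertex has degree at most $\gamma$, and every face has at most $\gamma$ sides;
- every face $F$ satisfies $\operatorname{diam}F\le\gamma h$ and $\operatorname{area}F\ge(\operatorname{diam}F)^2/\gamma$;
- every edge has length at least $h/\kappa$.

Throughout, $V$ is large in terms of $\gamma$, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend at most on $\gamma$. By area and Euler's formula, the numbers of faces and vertices are both $\asymp V$. The angles of triangular faces are bounded away from $0$ and $\pi$.

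For a triangle $F$, let $\varepsilon_F$ be the largest deviation of its angles from $\pi/3$. For any other face put $\varepsilon_F=1$. The *angular defect* of the mesh is
$$\Delta=\sum_F\varepsilon_F^2 .$$

### 3.2 THE CONVOLUTION

We identify oriented orthonormal tangent frames with elements $w\in\mathrm{SO}(3)$. A field of frequency $n$ is a function $f:\mathrm{SO}(3)\to\mathbb C$ that is multiplied by $e^{-in\alpha}$ when the frame is turned by $\alpha$. For $n>0$ this is a $\rho_n$-field in complex notation, and its conjugate has frequency $-n$.

Let $w$ be a frame at a vertex $p$. For a neighbor $q$, let $\theta_q$ be the angle of the edge $pq$ in this frame, and let $w_q$ be the parallel transport of $w$ along the edge. The ring convolution from frequency $n$ to frequency $m$ is
$$(K_{mn}\star f)(w)=\sum_{q\sim p}e^{i(m-n)\theta_q}f(w_q).\tag{1}$$
A layer with `max_freq` $=M$ is a linear combination of these maps with $|m|,|n|\le M$, together with a self-interaction. The self-interaction is exactly equivariant, so we omit it.

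### 3.3 THE EQUIVARIANCE ERROR

A rotation $g$ acts by $(g\cdot f)(w)=f(g^{-1}w)$. Equivariance means that $(K\star(g\cdot f))(gw)=(K\star f)(w)$ whenever $w$ and $gw$ are frames at vertices. Equivalently, for every $f$ the quantity
$$Y(w)=\big(K_{mn}\star(w\cdot f)\big)(w)$$
is independent of $w$. In words, a pattern should get the same response at whichever vertex, and in whichever orientation, it is presented.

Draw a vertex uniformly and then a frame $w$ at it uniformly. We define $\mathcal E_M$ as the supremum of the standard deviation of $Y(w)$, over $|m|,|n|\le M$ and over 1-Lipschitz fields $f$ of frequency $n$ with $|f|\le1$. Distance on $\mathrm{SO}(3)$ is the rotation angle. Clearly $\mathcal E_M$ is nondecreasing in $M$ and at most $\gamma$.

The error is governed by the moments $S_k=\sum_{q\sim p}e^{ik\theta_q}$, whose moduli depend only on $p$. With $\bar d$ the mean degree, put
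$$W_K=\sum_p\Big[(\deg p-\bar d)^2+\sum_{k=1}^K|S_k(p)|^2\Big].$$

**Lemma 1.** *For $M\le3$, we have $c\sqrt{W_{2M}/V}-Ch\le\mathcal E_M\le C\sqrt{W_{2M}/V}+Ch$, where $c,C>0$ depend only on $\gamma$.*

*Proof.* The rotation $w^{-1}w_q$ has angle equal to the length of $pq$. Hence
$$Y(w)=f(\mathrm{id})\,S_{m-n}+O(h).\tag{2}$$
The moment $S_0$ is the degree. For $k\neq0$, the moment $S_k$ has mean zero over the frames at each vertex. So the variances of $S_0,\dots,S_{2M}$ sum to $W_{2M}$ divided by the number of vertices. Finally, for each $|n|\le3$, a fixed multiple of a smooth field that does not vanish at the identity is an admissible $f$. $\square$

## 4 OPTIMAL MESHES

**Theorem 1.** *Let $\gamma$ exceed a suitable absolute constant. For all large $V$ and all $\kappa\ge1$, the infimum of $\mathcal E_M$ over $\mathcal M(V,\kappa)$ is given by Table 1, up to factors depending only on $\gamma$.*

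| `max_freq` | Triangulations | All meshes |
|---|---|---|
| $M=1$ | $V^{-1/4}\kappa^{-5/2}+\sqrt{\log V/V}$ | $\sqrt{\log V/V}$ |
| $M=2$ | $V^{-1/4}\kappa^{-5/2}+\sqrt{\log V/V}$ | $V^{-1/4}\kappa^{-5/2}+\sqrt{\log V/V}$ |
| $M\ge3$ | $1$ | $1$ |

Table 1: Order of the least equivariance error of the ring convolution.

**Theorem 2.** *Under the same assumptions, the infimum of $\Delta$ over the triangulations in $\mathcal M(V,\kappa)$ has order*
$$\frac{\sqrt V}{\kappa^5}+\log V.$$
*The lower bound holds for every mesh in $\mathcal M(V,\kappa)$.*

We prove the upper bounds in this section and the lower bounds in Section 5.

Both constructions start from the surface $I$ of the icosahedron with unit edges. Let $r$ be the distance in $I$ to the nearest corner. Let $\Lambda_N$ be the $10N^2+2$ vertices of the subdivision of $I$ into triangles of side $1/N$.

By uniformization there is a conformal homeomorphism $\Phi:I\to S^2$. Near a corner, it is an injective holomorphic function of $u^{6/5}$, where $u$ is the flat coordinate on the cone of angle $5\pi/3$. If $t$ denotes the distance on the sphere to the nearest image of a corner, then
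$$t\circ\Phi\asymp r^{6/5},\qquad|\Phi'|\asymp r^{1/5},\qquad|\Phi''|\lesssim|\Phi'|/r.\tag{3}$$
So when $Nr$ is large, $\Phi$ acts on a disc of radius $O(1/N)$ as a similarity, up to relative error $O(1/(Nr))$.

### 4.1 GRADED TRIANGULATIONS

The points $\Phi(\Lambda_N)$ crowd together near the twelve corners. We cut out the crowded parts and replace them by uniform patches.

Let $\lambda_0$ be a large absolute constant and let $\lambda_0\le\lambda\le N^{1/5}/\lambda_0$. Put $\ell=1/(N\lambda)$ and $b=N\lambda^{-5}$, so that $b\ge\lambda_0^5$. The twelve caps $\{t\le\lambda^{-6}\}$ are disjoint and have radius $b\ell$.

Outside the caps, keep the points of $\Phi(\Lambda_N)$. For each cap, take a triangular lattice of spacing $\ell$ in the tangent plane at its center and map it to the sphere stereographically. Keep the points that lie in the cap at distance at least $\ell$ from its boundary. Our mesh is a Delaunay triangulation of all the points kept.

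**Admissibility.** Put $\sigma=\max(t^{1/6},1/\lambda)/N$, which is a $(1/b)$-Lipschitz function on the sphere. By Eq. 3, each grid point is at distance $\gtrsim\sigma$ from the others, and every point of the sphere is within $O(\sigma)$ of the grid. These constants are absolute and do not depend on $\lambda_0$.

Delaunay circumdiscs are empty, so every triangle has sides and circumradius $\asymp\sigma$. This gives shape regularity and bounded degrees. Edge lengths are $\gtrsim1/(N\lambda)$ and $O(1/N)$, and the number of vertices is $O(\int\sigma^{-2})=O(N^2)$.

Take $N=\lfloor c_0\sqrt V\rfloor$, and let $\lambda$ be the allowed value nearest to $\kappa$. Then $\lambda\le\lambda_0\kappa$. For a small absolute $c_0$ and large $\gamma$, the mesh lies in $\mathcal M(V,\kappa)$. Also $b\lesssim\sqrt V/\kappa^5+1$.

**Defect.** There are $O(b)$ triangles within $O(\ell)$ of the cap boundaries. Elsewhere the grid is locally a small perturbation of a triangular lattice, so the Delaunay triangles are the lattice triangles.

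Inside the caps there are $O(b^2)$ of these, each with $\varepsilon_F=O(\ell)$ by conformality. They contribute $O(1)$ to $\Delta$. Outside the caps, for each integer $1\le j\le N$ there are $O(j)$ triangles with $Nr\in[j,j+1)$ at their centers, each with $\varepsilon_F=O(1/j)$. Thus
$$\Delta\lesssim b+\log N\lesssim\sqrt V/\kappa^5+\log V.$$

If all triangles at a vertex have small $\varepsilon_F$, the vertex has degree six and $|S_k|\lesssim\max\varepsilon_F$ for $1\le k\le5$. Therefore $W_4\lesssim\Delta$. With Lemma 1, this proves the upper bound in Theorem 2 and in the three entries of Table 1 that contain $\kappa$.

### 4.2 FERMAT MESHES

For $M=1$, the moments $S_1$ and $S_2$ vanish when three edges meet at $120^\circ$. Unlike an equilateral triangulation, such a pattern can follow a map that is not conformal.

**A uniform triangulation.** Choose a smooth function $\beta(r)\in[5/6,1]$, equal to $5/6$ for $r\le1/8$ and to $1$ for $r\ge1/4$. Let $\psi$ solve $r\psi'=\beta\psi$ with $\psi(1/4)=1/4$. Let $\Psi:I\to S^2$ be the radial stretch $r\mapsto\psi(r)$ at each corner, followed by $\Phi$.

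Near a corner the exponents $5/6$ and $6/5$ cancel. Hence the two singular values of $d\Psi$ extend to positive continuous functions on $I$, and their ratio is at most $6/5$. The second derivatives of $\Psi$ are $O(1/r)$.

Consider any small triangle of the subdivision, for $N$ large. In a suitable local unit of length, the nearby points of $\Psi(\Lambda_N)$ are at least $1$ apart, and the images of its three vertices are at most $1.21$ apart. The geodesic triangle on these images has angles below $75^\circ$ and circumradius below $0.7$. Every point of its closed circumdisc is within $1.4\sin37.5^\circ<1$ of one of its vertices, so the disc contains no fourth grid point.

These $20N^2$ triangles therefore correspond to distinct facets of the convex hull of $\Psi(\Lambda_N)$. By Euler's formula there are no other facets, so the triangles tile the sphere.

**The mesh.** The Fermat point of an acute triangle is the interior point from which each side subtends $120^\circ$. For each triangle $T$ above, take the flat triangle with the same vertices. Form the Fermat point of its three *edge midpoints*, and project it radially to a point $x_T$ of the sphere. Join $x_T$ to $x_{T'}$ whenever $T$ and $T'$ share a side.

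The shapes of the triangles range over a compact family of acute triangles, so $x_T$ is at distance $\asymp1/N$ from $\partial T$. Since $T\cup T'$ is convex, the new edge stays inside it and crosses the common side. We obtain an embedded mesh with $20N^2$ vertices of degree three and edges of length $\asymp1/N$.

Each face has five or six sides and surrounds a point of $\Psi(\Lambda_N)$. Its sides subtend less than $150^\circ$ at that point, so it contains a disc of radius $\asymp1/N$. With $N=\lfloor c_0\sqrt V\rfloor$, the mesh lies in $\mathcal M(V,1)$.

**Angles.** Suppose first that the triangulation were an affine image of a planar triangular lattice. Then $T'$ would be the point reflection of $T$ in the midpoint of their common side, and $x_{T'}$ the reflection of $x_T$. The three edges at $x_T$ would pass through the three midpoints and meet at exactly $120^\circ$.

At distance about $j/N$ from a corner, $T$ and its neighbors differ from such an affine image by relative error $O(1/j)$. The Fermat point depends smoothly on the triangle, so $|S_1|+|S_2|=O(1/j)$ at $x_T$. Summing gives $W_2\lesssim\log V$, and Lemma 1 gives $\mathcal E_1\lesssim\sqrt{\log V/V}$.

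## 5 LOWER BOUNDS

Fix a mesh in $\mathcal M(V,\kappa)$. We use one local statement and two global inequalities, proved in Appendices A, B and C.

### 5.1 FROM MOMENTS TO ANGLES

Put $\mu_p=|S_1(p)|+|S_2(p)|$.

**Lemma 2.** *(a) At a vertex $p$ of degree $d\in\{3,4,5\}$, consecutive edges meet at angles $2\pi/d+O(\mu_p)$.*

*(b) Let $T$ be a triangular face, and let $\mathcal N$ consist of its vertices and their neighbors. If every vertex in $\mathcal N$ has degree six and lies only on triangles, then $\varepsilon_T\lesssim\max_{p\in\mathcal N}\mu_p+h^2$.*

Part (b) has to involve several vertices. Any two superposed three-armed stars with $120^\circ$ angles have $S_1=S_2=0$.

### 5.2 TWO GLOBAL INEQUALITIES

**Proposition 3.** *If $s_F$ is the length of the shortest side of $F$, then*
$$\sum_F s_F^{-4}\;\lesssim\;\sum_F\varepsilon_F^2\,s_F^{-5}.\tag{4}$$

The idea is to attach to each nearly equilateral triangle the number $z^{-6}$, where $z$ is one of its sides in a complex coordinate. These numbers form an approximately holomorphic sextic differential, and the leading error is *quadratic* in $\varepsilon_F$. The sphere has no nonzero holomorphic sextic differential, so the error controls the whole.

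For the second inequality, let $\delta_p$ be the largest distance from $\frac\pi6\mathbb Z$ of an angle between two edges at $p$.

**Proposition 4.** $\sum_p\delta_p^2\gtrsim\log V$.

### 5.3 PROOFS OF THE THEOREMS

*Lower bound in Theorem 2.* Shape regularity gives $\sum s_F^2\le4\pi\gamma$. There are $\asymp V$ faces, so Hölder's inequality gives $\sum s_F^{-4}\gtrsim V^3$. The right side of Eq. 4 is at most $(\kappa/h)^5\Delta$. Hence
$$\Delta\gtrsim V^3h^5\kappa^{-5}=\sqrt V/\kappa^5.$$
Also $\delta_p\lesssim\sum_{F\ni p}\varepsilon_F$, so Proposition 4 gives $\Delta\gtrsim\log V$. $\square$

*Lower bounds in Theorem 1.* Let $d$ be an integer nearest to $\bar d$. Euler's formula gives $d\in\{3,4,5,6\}$, with $d=6$ for triangulations. At most $4W_2$ vertices have degree other than $d$.

Suppose $d\in\{3,4\}$. At vertices of degree $d$, Lemma 2(a) gives $\delta_p\lesssim\mu_p$ and $|S_d(p)|\ge d-O(\mu_p)$. The first estimate and Proposition 4 give $W_2\gtrsim\log V$. The second gives $W_4\gtrsim V$.

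Suppose $d=5$. A face with $j$ sides has mean angle $(j-2)\pi/j+O(h^2)$, which is bounded away from $2\pi/5$. By Lemma 2(a), every face has a vertex with degree other than five or with $\mu_p\gtrsim1$. Thus $W_2\gtrsim V$.

Suppose $d=6$. Euler's formula gives
$$\sum_F(\#\text{sides of }F-3)=\tfrac12\sum_p(6-\deg p)-6\lesssim W_2 .$$
So all but $O(W_2)$ faces satisfy the hypothesis of Lemma 2(b), and $\Delta\lesssim W_2+1$. By Theorem 2,
$$W_2\gtrsim\sqrt V/\kappa^5+\log V.$$
Moreover, $|S_6(p)|$ is close to $6$ whenever all faces at $p$ have small $\varepsilon_F$. Hence $V\lesssim W_6+\Delta\lesssim W_6+1$.

In every case Lemma 1 now gives the entries of Table 1. Its term $Ch$ is absorbed because $W_2\gtrsim\log V$. $\square$

## 6 COMPARISON WITH EXISTING DISCRETIZATIONS

### 6.1 THE ICOSPHERE

**Proposition 5.** *On the icosphere, $\mathcal E_1$ stays bounded away from zero as the subdivision level tends to infinity.*

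*Proof.* At every level, a triangle at one of the twelve corners is isosceles with apex angle $72^\circ$. Fix such a triangle $T_0$ at a large level $s_0$.

In a midpoint subdivision, the sides of each child are those of its parent multiplied by factors $\frac12(1+O(\mathrm{diam}^2))$. The errors are summable. So every descendant of $T_0$ has the side ratios of $T_0$ up to $O(4^{-s_0})$, and has an angle above $70^\circ$. The same holds if the points are projected only once at the end, since the projection is nearly affine on a small triangle.

The vertices in $T_0$ form a fixed positive fraction of all vertices. The proof of Lemma 2(b) is local, and shows that a fixed fraction of them have $\mu_p\gtrsim1$. By Eq. 2, for $(m,n)=(1,0)$ or $(1,-1)$, a fixed fraction of vertices have variance of $Y$ over their frames bounded below. The total variance is at least the mean of these variances. $\square$

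### 6.2 QUADRATURE INTEGRATION

Kicanaoglu et al. (2019) replace Eq. 1 by a sum over quadrature points, arranged on circles with $N_\Theta$ equally spaced angles. The value at each point is a convex combination of transported neighbor values. In the computation of $Y$, it therefore equals $f(\mathrm{id})+O(h)$.

If $N_\Theta>2M$, the angular sum vanishes for $m\ne n$ and is independent of $w$ for $m=n$. With bounded radial functions, their layer thus has error $O(V^{-1/2})$ on every mesh in $\mathcal M(V,\kappa)$. By Theorem 1, no mesh in this class brings the plain layer to that order for any $M\ge1$. For $M\le2$ and unrestricted $\kappa$, the best mesh falls short of it by a factor of order $\sqrt{\log V}$.

## 7 CONCLUSION

We have found the exact order of the least equivariance error of a direction-only ring convolution on shape-regular spherical meshes, for every frequency cutoff $M\ge1$ and every grading $\kappa$. The same argument determines how close to equilateral, in mean square, such a triangulation can be.

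The results are asymptotic and concern one linear layer with unit weights. The error is absolute, is averaged over vertices, and is measured on Lipschitz signals. Kernels that use edge lengths, signals that vary at the scale of the mesh, and the accuracy of trained networks are outside their scope.

## REFERENCES

- M. Bowick, D. Nelson, A. Travesset. Interacting topological defects on frozen topographies. *Phys. Rev. B*, 2000.
- G. Canevari, A. Segatti. Defects in nematic shells: a Γ-convergence discrete-to-continuum approach. *Arch. Ration. Mech. Anal.*, 2018.
- T. Cohen, M. Weiler, B. Kicanaoglu, M. Welling. Gauge equivariant convolutional networks and the icosahedral CNN. *ICML*, 2019.
- Y. Colin de Verdière, A. Marin. Triangulations presque équilatérales des surfaces. *J. Differential Geom.*, 1990.
- P. de Haan, M. Weiler, T. Cohen, M. Welling. Gauge equivariant mesh CNNs. *ICLR*, 2021.
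- M. Defferrard, M. Milani, F. Gusset, N. Perraudin. DeepSphere: a graph-based spherical CNN. *ICLR*, 2020.
- M. Fortuna, A. Garroni, E. Spadaro. On the Read–Shockley energy for grain boundaries in poly-crystals. arXiv:2306.07742, 2023.
- I. Izmestiev, R. Kusner, G. Rote, B. Springborn, J. Sullivan. There is no triangulation of the torus with vertex degrees 5, 6, …, 6, 7 and related results. *Geom. Dedicata*, 2013.
- R. Jerrard. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Math. Anal.*, 1999.
- B. Kicanaoglu, P. de Haan, T. Cohen. Gauge equivariant spherical CNNs. OpenReview, 2019.
- G. Lauteri, S. Luckhaus. An energy estimate for dislocation configurations and the emergence of Cosserat-type structures in metal plasticity. Preprint, 2016.
- J. Ocampo, M. Price, J. McEwen. Scalable and equivariant spherical CNNs by discrete-continuous (DISCO) convolutions. *ICLR*, 2023.
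- M. Rančić, R. Purser, F. Mesinger. A global shallow-water model using an expanded spherical cube: gnomonic versus conformal coordinates. *Q. J. R. Meteorol. Soc.*, 1996.
- E. Sandier. Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.*, 1998.
- W. Thurston. Shapes of polyhedra and triangulations of the sphere. *Geom. Topol. Monogr.*, 1998.
- J. Williamson, N. Jeffrey, L. Whiteway. Learning without relearning physical symmetry: an SO(3)-equivariant convolutional network (CNN) on the sphere. arXiv:2610.23821, 2026.

## A PROOF OF LEMMA 2

We may assume that the numbers $\mu_p$ involved are small, since otherwise the claims are trivial. At a vertex of degree $d$, let
$$P(z)=\prod_{q\sim p}(z-e^{i\theta_q})=\sum_{j=0}^d(-1)^je_jz^{d-j}.$$
Then $e_1=S_1$ and $e_2=(S_1^2-S_2)/2$ are $O(\mu_p)$. The roots have modulus one, so $|e_d|=1$ and $e_{d-j}=e_d\overline{e_j}$. Hence $e_{d-1}$ and $e_{d-2}$ are also $O(\mu_p)$.

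**(a)** For $d\le5$, the coefficients of $P$ are within $O(\mu_p)$ of those of $z^d+(-1)^de_d$. The roots of the latter polynomial are simple and form a regular polygon. The roots of $P$ are therefore within $O(\mu_p)$ of them.

**(b)** Let $\omega=e^{2\pi i/3}$. For $d=6$ we get $P(\omega z)-P(z)=O(\mu_p)$ on the unit circle. The roots are uniformly separated, because all faces at the vertex are shape-regular triangles. So multiplication by $\omega$ takes each root to within $O(\mu_p)$ of another root.

This map on roots preserves the cyclic order, and three applications go once around the circle. It is therefore a shift by two places. Thus any two consecutive angles at the vertex sum to $2\pi/3+O(\mu_p)$.

Write $\approx$ for equality up to $O(\max_{\mathcal N}\mu+h^2)$. Let $p$ be a vertex of $T$ with neighbors $q_1,\dots,q_6$ in cyclic order, where $T=pq_1q_2$. Let $A_i,B_i,C_i$ be the angles of $pq_iq_{i+1}$ at $p,q_i,q_{i+1}$ respectively. Then
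$$A_i+A_{i+1}\approx\tfrac{2\pi}3,\qquad C_i+B_{i+1}\approx\tfrac{2\pi}3,\qquad A_i+B_i+C_i\approx\pi .$$
It follows that $(B_{i+1},C_{i+1})\approx(\frac{2\pi}3-C_i,\frac{2\pi}3-B_i)$.

The spherical law of sines gives $\sin B_i/\sin C_i=\sin|pq_{i+1}|/\sin|pq_i|$, and the product of these six ratios is one. All angles are bounded away from $0$ and $\pi$, so taking logarithms yields
$$3\big(H(B_1)-H(C_1)\big)\approx0,\qquad H(x)=\log\frac{\sin x}{\sin(2\pi/3-x)} .$$
On $(0,2\pi/3)$,
$$H'(x)=\frac{\sin(2\pi/3)}{\sin x\,\sin(2\pi/3-x)}\ge\frac{\sqrt3}2 .$$
Hence $B_1\approx C_1$. Repeating the argument at a second vertex of $T$ shows that all three angles of $T$ are $\approx\pi/3$. $\square$

## B PROOF OF THE WEIGHTED INEQUALITY

Call a face *good* if $\varepsilon_F\le1/10$, and *bad* otherwise. Good faces are triangles. A bad face satisfies $s_F^{-4}\lesssim\varepsilon_F^2s_F^{-5}$. So it suffices to prove $U\lesssim Z$, where
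$$U=\sum_{T\text{ good}}s_T^{-4},\qquad Z=\sum_F\varepsilon_F^2s_F^{-5}.$$

Take a stereographic coordinate $\zeta$, in which the metric is $2|d\zeta|/(1+|\zeta|^2)$. Choose it so that the good triangles meeting the hemisphere $|\zeta|\le1$ carry at least half of $U$. Let $L\ge4$ be a constant to be fixed below, and take $V$ large in terms of $L$. Below, $c$ and $C$ are absolute constants, $C_L$ may depend on $L$ and $\gamma$, and $\|\cdot\|$ is the $L^1$ norm on the disc $|x|\le2$.

**A second-order cancellation.** Let $\mathcal T$ be the set of good triangles meeting $|\zeta|\le3L$. For $T\in\mathcal T$, let $T'$ be the straight triangle in the $\zeta$-plane with the same vertices. Let $E_0,E_1,E_2$ be its counterclockwise sides and $z_0,z_1,z_2\in\mathbb C$ their side vectors. Then $|z_k|\asymp s_T(1+|\zeta|^2)$ for $\zeta\in T'$, with absolute constants.

The coordinate is conformal. So with $\eta_T=\varepsilon_T+s_T$ and $\omega=e^{2\pi i/3}$,
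$$z_k=\omega^kz_0(1+\xi_k),\qquad|\xi_k|\le C_L\eta_T,\qquad|1+\xi_k|\asymp1 .$$
The triangle closes, so $\sum\omega^k\xi_k=0$. Since $\omega^{-5}=\omega$, both the constant and the linear term cancel in
$$\Big|\sum_kz_k^{-5}\Big|=|z_0|^{-5}\Big|\sum_k\omega^k(1+\xi_k)^{-5}\Big|\le C_L\,\eta_T^2\,s_T^{-5}.\tag{5}$$
Since $\omega^6=1$, we also have
$$|z_k^{-6}-z_0^{-6}|\le C_L\,\eta_T\,s_T^{-6}.\tag{6}$$

**The differential.** Put $g=\sum_{T\in\mathcal T}z_0(T)^{-6}\,\mathbf 1_{T'}$. The images of the spherical triangles have disjoint interiors, and each differs from the corresponding $T'$ by a set of area at most $C_Ls_T^3$. By the choice of hemisphere,
$$\|g\|\ge cU-C_L\sum_{\mathcal T}s_T^{-3}.\tag{7}$$

**A discrete Cauchy formula.** Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $|\zeta|\le L$ and to $0$ on $|\zeta|\ge2L$, with $|\nabla\chi|\le2/L$. For $|x|\le2$ not on a side, define
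$$\phi_x(\zeta)=\frac{\chi(\zeta)}{2\pi i(\zeta-x)},\qquad B(x)=\sum_{T\in\mathcal T}\sum_kz_k^{-6}\int_{E_k}\phi_x\,d\zeta .$$

We first group this sum by sides. A side shared by two triangles of $\mathcal T$ is traversed in opposite directions with the same coefficient $z^{-6}$, so it cancels. A side shared with a good triangle outside $\mathcal T$ lies where $\chi=0$. Every remaining side belongs to a bad face $F$, and its term has norm at most $C|z_k|^{-5}\le Cs_F^{-5}$. Thus
$$\|B\|\le C\gamma Z.\tag{8}$$

We next group the sum by triangles. The Cauchy–Pompeiu formula gives
$$\oint_{\partial T'}\phi_x\,d\zeta=\mathbf 1_{T'}(x)+\frac1\pi\int_{T'}\frac{\bar\partial\chi}{\zeta-x}\,dA .$$
Hence $B=g+G+\sum_TR_T$, where
$$G(x)=\frac1\pi\int\frac{g\,\bar\partial\chi}{\zeta-x}\,dA,\qquad R_T(x)=\sum_k(z_k^{-6}-z_0^{-6})\int_{E_k}\phi_x\,d\zeta .$$
On the support of $\bar\partial\chi$ we have $|\bar\partial\chi|/|\zeta-x|\le CL^{-2}$. A triangle meeting this support has $\int_{T'}|z_0|^{-6}\,dA\le CL^{-8}s_T^{-4}$. Therefore
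$$\|G\|\le CL^{-10}U.\tag{9}$$

**The remainders.** Fix a point $a\in T'$. By Eq. 6 and Fubini's theorem, the region $|x-a|\le10|z_0|$ contributes at most $C_L\eta_Ts_T^{-4}$ to $\|R_T\|$.

For all other $x$ and all $\zeta\in T'$, we have $|\phi_x(\zeta)-\phi_x(a)|\le C_Ls_T/|x-a|^2$. Using $\sum z_k=0$ and Eq. 6, we get
$$\Big|R_T(x)-\phi_x(a)\sum_kz_k^{-5}\Big|\le\frac{C_L\,\eta_T\,s_T^{-4}}{|x-a|^2}.$$
Integrate in $x$, apply Eq. 5, and then use the arithmetic-geometric mean inequality:
$$\|R_T\|\le C_L\Big(\eta_T^2s_T^{-5}+\eta_Ts_T^{-4}\log\frac1{s_T}\Big)\le C_L\Big(\varepsilon_T^2s_T^{-5}+s_T^{-3}\log^2\frac1{s_T}\Big).\tag{10}$$

**Absorption.** Combining Eqs. 7–10 with $s_T\le\gamma h$ gives
$$cU\le CL^{-10}U+C_LZ+C_L\,h\log^2(1/h)\,U .$$
Fix $L$ so that $CL^{-10}\le c/3$. For large $V$, the last term is also at most $cU/3$. Hence $U\lesssim Z$. $\square$

## C PROOF OF THE LOGARITHMIC BOUND

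At each vertex, choose the direction of one incident edge. For an oriented edge $e=pq$, let $a_e\in[-\pi/12,\pi/12]$ be the angle, modulo $\pi/6$, between the direction at $q$ and the transported direction from $p$. Choose these angles to be antisymmetric under reversal of $e$. The tangent of a geodesic is parallel along it, so $|a_e|\le\delta_p+\delta_q$. It suffices to show that $A=\sum_ea_e^2\gtrsim\log V$.

The holonomy around a face equals its area. With the appropriate sign convention,
$$\sum_{e\in\partial F}a_e=\frac\pi6Q_F-\operatorname{area}F,\qquad Q_F\in\mathbb Z .$$
Summing over all faces gives $\sum Q_F=24$. Call $F$ *charged* if $Q_F\ne0$. A charged face has a side with $|a_e|\gtrsim1$, so the number $\nu$ of charged faces is $O(A)$.

Choose an interior point $y_F$ in each face. For any function $u$ on the sphere, summation by parts gives
$$\sum_Fu(y_F)\Big(\frac\pi6Q_F-\operatorname{area}F\Big)=\sum_ea_e\big(u(y_{F_e^+})-u(y_{F_e^-})\big),\tag{11}$$
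where each edge is counted once and $F_e^\pm$ are the faces on its left and right.

Order the points of the charged faces so that each is as far as possible from the set of its predecessors. This defines $\nu-1$ nonincreasing insertion distances. Consider the scales $\tau=10^j\gamma h\le1/20$ with $j\ge1$, of which there are $J\asymp\log V$. For at least $J-\nu$ of them, no insertion distance lies in $(\tau,10\tau]$.

At such a scale, the charged points are covered by discs of radius $\tau$ whose centers are charged points more than $10\tau$ apart. One of these discs, with center $y$, has nonzero total charge. Let $u$ be the $(1/\tau)$-Lipschitz function that equals $1$ within distance $2\tau$ of $y$ and vanishes beyond distance $3\tau$. The left side of Eq. 11 then has modulus at least $\pi/6-\pi(3.1\tau)^2>0.4$.

Only edges at distance between $1.9\tau$ and $3.1\tau$ from $y$ contribute to the right side. By shape regularity,
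$$\sum_e\big(u(y_{F_e^+})-u(y_{F_e^-})\big)^2\lesssim\tau^{-2}\sum_{F\text{ within }4\tau\text{ of }y}\operatorname{area}F\lesssim1 .$$
By Cauchy–Schwarz, the contributing edges carry $\sum a_e^2\gtrsim1$.

These edges lie at distance between $0.9\tau$ and $3.1\tau$ from the set of charged points, so different scales use different edges. Hence $J-\nu\lesssim A$. Since $\nu\lesssim A$, we conclude that $A\gtrsim J\asymp\log V$. $\square$
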